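\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Zero--Half--One Law for Optimizing Cascade-type Multistage Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cascade process, each stage transforms the product of the previous stage under its own controls.
Methods for optimizing such processes draw on three resources: measuring intermediate outputs, suspending a run, and reusing a stored intermediate product.
In this paper, we determine the minimax value of each.
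Suppose that every stage is $\nu$-smooth with $\nu\ge2$ and has $D$ controls, and that the longest gap between measurements is $L$ stages.
We prove that accuracy $\eps$ costs $\eps^{-\alpha LD/\nu+O(1)}$ evaluations, where the $O(1)$ term depends neither on $L$ nor on the number of stages.
The coefficient $\alpha$ is decided by the process noise.
It is $1/2$ without noise and $0$ when the noise perturbs every coordinate of the intermediate outputs.
When the noise perturbs only some coordinates, it is $1$, the value for a function with no structure.
Suspension never changes $\alpha$.
Reuse lowers $\alpha$ from $1$ to $1/2$, and thus takes the square root of the leading cost, although the reused products are never observed.
\end{abstract}

\section{Introduction}

A solar cell or a semiconductor chip is made by a long sequence of operations, each acting on the product of the one before.
Such a \emph{cascade process} has many controls in total but few at each stage.
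\citet{kusakawa} proposed to optimize it by modeling the stages separately and observing their outputs, in place of treating the whole line as one black box.
They also allowed a run to be suspended and its product to be stored as a \emph{stock}.
In a simulator, they found that a stock that can be used repeatedly helps more than one that can be used once.

Their guarantees are upper bounds for the case in which every output is measured.
This leaves open which ingredient produces the gain.
Does knowledge of the cascade structure suffice, or are the measurements indispensable?
Can suspension or reuse save more than the cost of repeating the early stages?

In this study, we answer these questions for H\"older stage functions, with the noisy process and the expected-output objective of \citet[Appendix~D]{kusakawa}.
Any subset of the stages may be measured.
Let $L$ be the longest gap between measurements, $D$ the number of controls per stage, and $\nu$ the smoothness.
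Our main result is that the minimax number of evaluations is $\eps^{-\alpha LD/\nu+O(1)}$, where for $\nu\ge2$ the coefficient $\alpha$ is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Process noise acts on & Sequential runs & Suspension & Stock reuse\\
\hline
no coordinate & $1/2$ & $1/2$ & $1/2$\\
some but not all coordinates & $1$ & $1$ & $1/2$\\
all coordinates & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}
The difficulty is therefore not monotone in the noise.
One noisy coordinate next to a noise-free one removes the benefit of the structure, to leading order.
Noise in every coordinate removes the need for intermediate measurements.

The middle row is the main contribution.
For its lower bound, we use one scalar disturbance per stage to hide a peak that is nearly as narrow as smoothness allows, in all the controls at once.
For its upper bound, we develop a method that recognizes an unmeasured stock from the results of its continuations.
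It handles states that it has never produced by extrapolating from a number of other states that does not grow with the depth.

\paragraph{Related Studies}
Bayesian optimization of cascades and function networks goes back to \citet{dai} and \citet{astudillo}.
The regret bounds of \citet{kusakawa} and \citet{sussex} assume that every node is observed.
\citet{xu} assume that the stages can be evaluated separately and that there is no process noise.
Partial evaluations and inventories are developed by \citet{buathong} and \citet{torresi}.
For hidden stages, these studies give no minimax rates, and we know of no earlier result that relates the rate to the rank of the noise or separates reuse from suspension.
The longest uninspected gap also appears in \citet{emadi}, where it controls the attenuation of information about an early stage.
\citet{mhammedi} study the benefit of resets in reinforcement learning, where the states are observed.

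For regression in $L_2$, compositional structure removes the curse of dimensionality \citep{schmidt}.
The closest work to our first row is \citet{juditsky}, who obtain uniform-norm rates for compositions of two functions of smoothness at most two.
The scale $\eps^{1/(\beta\nu)}$ used below, the local ridge structure at that scale, and lower bounds built on an additive inner function all appear there.

Several of our tools are borrowed.
The outer loop follows R-max \citep{brafman}.
Representing a hidden state by its continuations is the idea of \citet{angluin}; see \citet{liu} for a stochastic version.
Selection by pairwise tests is due to \citet{yatracos}, and sparse grids are due to \citet{smolyak}.
Annihilating a sum of ridge functions by directional operators is classical \citep{diaconis}.

\section{Preliminaries}

\subsection{Cascade Process Optimization}
A process with $N\ge2$ stages has controls $x_n\in[0,1]^D$ and outputs
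\[
y_0=0,\qquad y_n=f_n(y_{n-1},x_n)+\xi_n,\quad n=1,\dots,N.
\]
Here $y_n\in\R^M$ for $n<N$.
The final output $y_N$ is a scalar, which we pad with zeros when convenient.
The objective is $G(x)=\E[y_N]$ for $x=(x_1,\dots,x_N)$.
The regret of a recommendation $\hat x$ is $\max G-\E[G(\hat x)]$.

\paragraph{Regularity Assumptions}
Fix $\nu>1$, and put $s=\lceil\nu\rceil-1$ and $\beta=\min\{\nu,2\}$.
The $C^\nu$ norm is the maximum of the supremum norms of the partial derivatives of order at most $s$ and the $(\nu-s)$-H\"older constants of those of order $s$.
Each coordinate of each unknown $f_n$ has $C^\nu$ norm at most $B$ on $\R^M\times[0,1]^D$, where $B>0$.

\paragraph{Noise Assumptions}
The $\xi_n$ are independent and centered, and their coordinates lie in $[-A,A]$.
Thus all outputs lie in $\mathcal Y=[-A-B,A+B]^M$.
For $n<N$, the $\xi_n$ have a common law with independent coordinates.
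Of these, $M-r$ vanish and $r$ have piecewise smooth densities.
This means that $[-A,A]$ splits into finitely many intervals, on each of which the density agrees with a $C^\infty(\R)$ function.
Uniform and truncated Gaussian laws are examples.
We call $r$ the \emph{rank} of the noise.
The final noise $\xi_N$ is otherwise arbitrary and may vanish.

\subsection{Measurements and Stocks}
An \emph{evaluation} feeds a stock of stage $n-1$ into stage $n$ with a chosen control and fresh noise, and produces a stock of stage $n$.
The stock $y_0$ is always available.
The value of a new stock is revealed only if $n$ belongs to a fixed set $S$ of measured stages, with $N\in S$.
Write $S=\{n_1<n_2<\cdots\}$ and $n_0=0$.
The stages $n_{j-1}+1,\dots,n_j$ form \emph{block} $j$, and $L=\max_j(n_j-n_{j-1})$.

We distinguish three settings, in increasing order of power.
In the \emph{sequential} setting, each run goes from stage $1$ to stage $N$, and its controls may depend on all measurements so far.
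In the \emph{suspension} setting, any stock may be fed at any time, and is then consumed.
In the \emph{reuse} setting, stocks are not consumed.
This models a checkpoint of a simulator, or a homogeneous batch that can be divided.

In each setting, $T(\eps)$ is the least number of evaluations with which some randomized algorithm has regret at most $\eps$ for all admissible $f_1,\dots,f_N$.
Algorithms may know the noise laws.

The constants $C,c>0$ may depend on $N,\nu,D,M,A,B$ and the noise laws, but not on $\eps$ or the stage functions.
The constant $K$ depends only on $\nu,D,M$.
We always take $\eps$ sufficiently small.
We often use the fact that, for $\nu\ge1$, a composition of boundedly many maps of bounded $C^\nu$ norm has bounded $C^\nu$ norm, as does its average over the noise.

\section{Proposed Method}\label{sec:method}
The method consists of an outer loop and a learner for one block.
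Partition $\mathcal Y$ into at most $C\eps^{-M}$ \emph{cells} of $\ell_1$-diameter at most $\eps/4$.
Let $\cV$ be the unit ball of $C^\nu(\R^M)$, and let $b=\lceil\eps^{-M-3}\rceil$.

\subsection{Optimistic Outer Loop}
Let $P_jV(y,x)$ be the expectation of $V(y_{n_j})$ when block $j$ has input $y$ and controls $x$.
An \emph{estimate} for block $j$ and cell $\Omega$ is a function $\hat P(x,V)$.
It is \emph{accurate} if
\begin{equation}\label{eq:accurate}
|\hat P(x,V)-P_jV(y,x)|\le C_1\eps\qquad\text{for all }y\in\Omega,\ V\in\cV\text{ and }x,
\end{equation}
where $C_1$ is a sufficiently large constant.
A \emph{model} consists of admissible stage functions and independent noises bounded by $A$.
It is \emph{plausible} if all stored estimates are accurate for it.

In each round, choose a plausible model and controls that together maximize the expected final output, up to $\eps$.
If no model is plausible, choose any controls.
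Run these controls.
If some block receives an input whose cell has no estimate for that block, hand the stock to the block learner and end the round.
In the sequential setting, the run is then finished with arbitrary controls.
At the end, recommend the controls of a uniformly random round.

\subsection{Block Learner without Reuse}
Take the nodes of a piecewise polynomial interpolation scheme of degree $s$ and mesh at most $\eps^{1/\nu}$ on the controls of the block.
Spend $b$ stocks from the cell on each node, and record the average of $V(y_{n_j})$.
When all nodes are complete, interpolate in $x$ to obtain $\hat P(x,V)$.

\subsection{Block Learner with Reuse}
Renumber the stages of the block as $1,\dots,\ell$, and let $y_0$ denote the stock handed over.
A \emph{test} at level $n$ is a pair $z=(x_{n+1:\ell},V)$ with $V\in\cV$.
The \emph{profile} of a state $y$ is the function
\[
Q_n(y)(z)=\E[V(y_\ell)\mid y_n=y]
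\]
of the test.
We compare such functions in the supremum norm $\|\cdot\|$.
To \emph{run} $z$ on a stock, complete the block $b$ times from that stock with the controls of $z$, and average $V(y_\ell)$.
The value of the stock is not needed for this.

For $n=\ell-1,\dots,1$, the learner builds a finite set $\cC_n$ of candidate profiles.
It uses two subroutines.

\paragraph{Identification}
Given a stock of level $n<\ell$, choose for each pair $U,U'\in\cC_n$ a test $z$ with $|U(z)-U'(z)|\ge\|U-U'\|-\eps$.
Run all these tests, and return the candidate whose largest discrepancy from the results is smallest.
At level $\ell$ the value $y$ is observed, and we return $Q_\ell(y)$.

\paragraph{Look-ahead}
Given a stock of level $n$, produce $b$ successors for each control in an $\eps$-net of $[0,1]^D$, and identify them.
The \emph{claim} for the stock is the following function of the test.
Its value at $(x_{n+1},z)$ is the average of $U(z)$ over the identified successors $U$ for the net point nearest to $x_{n+1}$.

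\paragraph{Construction of the candidates}
Put
\[
v=\eps^{\ell D/(\beta\nu)+3M+2D+1},\qquad k=\binom{M+s}{M}.
\]
\begin{enumerate}
\item \emph{Library.}
Produce $\lceil v^{-1}\eps^{-M-2}\rceil$ independent stocks of level $n$ from $y_0$.
Each control coordinate is $\sin^2(\pi\theta)$ for an independent uniform $\theta\in[0,1]$.
Compute the claim of each stock.

\item \emph{Pruning.}
Do the following separately for each $\tau=2^i\eps$, $0\le i\le2\log_2(1/\eps)$.
Start with an empty list and with no stock refuted.
While some unrefuted library stock has a claim at distance more than $7\tau$ from all listed claims, compare it with each listed stock.
A comparison runs, on both stocks, a test at which their claims differ by more than $7\tau$.
A stock is \emph{refuted} if a result differs from its claim by more than $2\tau$.
Remove refuted stocks from the list, and add the new stock if it is not refuted.
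Let $\cD_n$ be the set of claims in all the final lists.

\item \emph{Extrapolation.}
Let $\cC_n$ consist of all $\sum_{i=1}^kc_iU_i$ with $U_i\in\cD_n$, $c_i\in\eps\mathbb Z$ and $|c_i|\le1/\eps$.
\end{enumerate}
The learner returns the claim for $y_0$ as its estimate.

\section{Theoretical Results}
We first state the main theorem.

\begin{theorem}\label{thm:main}
There is $K=K(\nu,D,M)$ such that, for every $N$, $S$, $A$, $B$, every noise as above, and all sufficiently small $\eps$,
\[
\eps^{-\alpha LD/\nu+K}\le T(\eps)\le\eps^{-\alpha LD/\nu-K},
\]
where
\[
\alpha=\begin{cases}
1/\beta& r=0,\text{ in all three settings},\\
1& 0<r<M,\text{ in the sequential and suspension settings},\\
1/\beta& 0<r<M,\text{ in the reuse setting},\\
0& r=M,\text{ in all three settings}.
\end{cases}
\]
\end{theorem}

It follows from the next three theorems, since $T(\eps)\ge1$ gives the lower bound whenever $\alpha LD/\nu\le K$.
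The first concerns the method of Section~\ref{sec:method}.

\begin{theorem}\label{thm:upper}
For any independent noises bounded by $A$, even with unknown laws, the following hold.
\begin{enumerate}
\item[(a)] In the sequential setting, $T(\eps)\le\eps^{-LD/\nu-K}$.
\item[(b)] In the reuse setting, $T(\eps)\le\eps^{-LD/(\beta\nu)-K}$.
If $r=0$, this also holds in the sequential setting.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:outer} and part (b) in Appendix~\ref{app:reuse}.
Neither coefficient can be lowered.

\begin{theorem}\label{thm:lower}
Let $r<M$.
\begin{enumerate}
\item[(a)] Even with reuse, $T(\eps)\ge c\,\eps^{-LD/(\beta\nu)}$.
\item[(b)] If $r\ge1$ and $L>4+D\nu(\nu-1)$, then in the suspension setting
\[
T(\eps)\ge c\,\eps^{-2-(L-4)D/\nu+D^2(\nu-1)}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and its idea is as follows.
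In (a), a noise-free coordinate accumulates the distance from a secret point, which hides a peak of radius $\eps^{1/(\beta\nu)}$.
In (b), it accumulates a phase whose direction is chosen by the noisy coordinate.
The average of the resulting plane waves has a peak of radius $\eps^{1/\nu}$.
This peak has heavy tails, and most of the proof is spent cancelling them exactly.
Reuse defeats the construction because it examines individual stocks before the noise is averaged.

When every coordinate is noisy, no fine phase passes from one stage to the next.

\begin{theorem}\label{thm:full}
Let $r=M$.
A nonadaptive design that observes only $y_N$ gives $T(\eps)\le\eps^{-2-D}\log^C(1/\eps)$.
If the densities belong to $C^\infty(\R)$, then for every $S$ and in all three settings,
\[
c\,\eps^{-2-D/\nu}\le T(\eps)\le\eps^{-2-D/\nu}\log^C(1/\eps).
\]
\end{theorem}

The proof is in Appendix~\ref{app:full}.
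The last exponent is that of a single noisy stage.
It involves neither the depth nor the dimension of the intermediate outputs.

\section{Extensions}

\paragraph{Optimality of the fully black-box model}
When there are enough coordinates of both kinds, the error term in the exponent disappears.

\begin{theorem}\label{thm:exact}
Let $S=\{N\}$, $r\ge D$ and $M-r\ge D+1$.
In the sequential and suspension settings,
\[
c\,\eps^{-2-ND/\nu}\le T(\eps)\le C\eps^{-2-ND/\nu}\log(1/\eps).
\]
\end{theorem}

The upper bound uses only the smoothness of $G$.
In this regime, ignoring the cascade structure is therefore optimal up to a logarithm at every depth.
The proof is at the end of Appendix~\ref{app:lower}.

\paragraph{Placement of measurements}
With $J$ intermediate measurements, the smallest possible $L$ is $\lceil N/(J+1)\rceil$.
By Theorem~\ref{thm:main}, equal spacing gives the best exponent up to an additive $2K$.
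If $0<r<M$ and $\nu\ge2$, reuse has the same leading effect as halving every gap.

\paragraph{Mat\'ern kernels}
On a bounded box, the RKHS of the Mat\'ern kernel with parameter $\mu>1$ is the Sobolev space of order $\mu+(M+D)/2$.
Its balls lie in H\"older balls of any order below $\mu$, and they contain H\"older balls of any order above $\mu+(M+D)/2$.
For these classes too, the exponent is thus bounded in $L$ when $r=M$ and grows linearly otherwise.
The separation between reuse and suspension persists for large $L$ when $\mu>\max\{2,(M+D)/2\}$.
This comparison does not give the exact coefficient for RKHS balls.

\section*{Conclusion}
We determined the minimax exponent of cascade process optimization for every set of measured stages, up to an additive constant that does not depend on the depth.
Measurements affect its leading term exactly when some coordinate is free of noise.
Suspension does not affect that term, whereas reuse halves it under partial noise when $\nu\ge2$.
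The results are asymptotic in $\eps$: the multiplicative constants grow quickly with $N$, and the method of Section~\ref{sec:method} is not designed for computational efficiency.
Outside the exact cases of Theorems~\ref{thm:full} and~\ref{thm:exact}, we have not determined the additive constant.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Analysis of the Outer Loop}\label{app:outer}
In this appendix and the next, the constants do not depend on the noise laws.
We need two lemmas.

\begin{lemma}\label{lem:batch}
Let $Y_1,\dots,Y_b\in\mathcal Y$ be generated successively, with conditional laws $\mu_i$ given the past.
With probability at least $1-e^{-1/\eps}$,
\[
\Big|\frac1b\sum_{i=1}^b\Big(\phi(Y_i)-\int\phi\,d\mu_i\Big)\Big|\le\eps
\]
holds simultaneously for all $\phi$ that are bounded by one and $1$-Lipschitz in the $\ell_1$-distance.
This includes all $\phi\in\cV$.
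\end{lemma}
\begin{proof}
For the indicator of a union of cells, the left side exceeds $\eps/4$ with probability at most $2e^{-b\eps^2/32}$, by the Azuma--Hoeffding inequality.
There are at most $2^{C\eps^{-M}}$ such unions, and $b\eps^2\ge\eps^{-M-1}$.
Hence, with the stated probability, the left side is at most $\eps/2$ for every $\phi$ that is bounded by one and constant on cells.
Replacing a Lipschitz $\phi$ by such a function changes it by at most $\eps/4$.
\end{proof}

\begin{lemma}\label{lem:outer}
Suppose that the block learner needs at most $\Gamma$ stocks and $\Gamma$ evaluations for each block and cell.
Suppose also that all its estimates are accurate with probability at least $1-\eps$.
Then $T_0=\lceil\Gamma\eps^{-M-1}\rceil$ rounds use at most $CT_0$ evaluations and give regret at most $C\eps$.
\end{lemma}
\begin{proof}
Consider a round $t$ in which all stored estimates are accurate, so that the true model is plausible.
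Let $x$ be the chosen controls, and mark the chosen model with a prime.
Then $\max G\le G'(x)+\eps$.

Let $V_j(y)$ be the expected final output of the chosen model under $x$, given $y_{n_j}=y$.
For the last block, $V_j$ is the first coordinate, cut off outside $\mathcal Y$.
We have $V_j/C\in\cV$ and $V_{j-1}=P'_jV_j(\cdot,x)$.
Telescoping along a true run with controls $x$ gives
\[
G'(x)-G(x)=\sum_j\E\big[(P'_j-P_j)V_j(y_{n_{j-1}},x)\big].
\]
By \eqref{eq:accurate}, the $j$th integrand is at most $C\eps$ if the cell of $y_{n_{j-1}}$ has an estimate for block $j$.
Otherwise it is at most $C$.
Thus $\max G-G(x)\le C\eps+Cp_t$, where $p_t$ is the conditional probability that round $t$ hands over a stock.

At most $C\eps^{-M}\Gamma$ stocks are handed over in all, so $\sum_t\E p_t\le C\eps T_0$.
Averaging over $t$ bounds the regret.
The number of evaluations is at most $NT_0+C\eps^{-M}\Gamma$.
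\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
The learner without reuse has $\Gamma\le Cb\,\eps^{-LD/\nu}$.
The function $P_jV$ has $C^\nu$ norm at most $C$.
By Lemma~\ref{lem:batch} and a union bound, with probability at least $1-\eps$ every average at a node $x$ is within $C\eps$ of $P_jV(y,x)$, for all $V\in\cV$ and all $y$ in the cell.
The interpolation has bounded weights and error at most $C\eps$.
Hence the estimates are accurate, and Lemma~\ref{lem:outer} applies.
Rescale $\eps$ and absorb the constants into $K$.
\end{proof}

\section{Analysis of Stock Reuse}\label{app:reuse}

\begin{theorem}\label{thm:reuse}
With probability at least $1-e^{-1/(2\eps)}$, the learner with reuse returns an accurate estimate after at most $\eps^{-\ell D/(\beta\nu)-K}$ evaluations.
\end{theorem}

The proof rests on two lemmas.
For $1\le n<\ell$, let $Y_n(\theta,\xi)$ be the state at level $n$ when the noise path is $\xi$ and the control coordinates are $\sin^2(\pi\theta_i)$.
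Here $\theta$ ranges over the torus $(\R/\mathbb Z)^{nD}$.
The first lemma says that, on a fixed noise path, every reachable state can be extrapolated from $k$ typical states.

\begin{lemma}\label{lem:extra}
Fix $\xi$, and write $Y=Y_n(\cdot,\xi)$.
Let $\mathcal B$ be a subset of the torus of measure at most $v$.
For every $\theta^0$ there are $\theta^1,\dots,\theta^k\notin\mathcal B$ and $c_1,\dots,c_k\in\R$ with $\sum_i|c_i|\le C$ such that
\[
\Big|V(Y(\theta^0))-\sum_{i=1}^kc_iV(Y(\theta^i))\Big|\le C\eps\qquad\text{for all }V\in\cV.
\]
\end{lemma}
\begin{proof}
Put $d=nD$ and $\rho=\eps^{1/(\beta\nu)}$.
We work in a ball of radius $C\rho$ around $\theta^0$.

\emph{Step 1: a local expansion.}
Let $g_l(y,\theta_l)=f_l(y,\sin^2(\pi\theta_l))+\xi_l$ for $l\le n$.
Regard $g_{n+1}=V$ as one more stage, with no control.
The output of these $n+1$ stages is $F=V\circ Y$.

Let $\bar g_l$ be the Taylor polynomial of $g_l$ of degree $s$, at the input that stage $l$ receives when $\theta=\theta^0$.
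Put $R_l=g_l-\bar g_l$.
Let $\bar w_l(\theta)$ and $\bar y_l(\theta)$ be the full input, control included, and the output of stage $l$ in the cascade formed by the $\bar g_l$.
They are polynomials in $\theta-\theta^0$ with bounded degrees and coefficients.
Thus
\begin{gather}
\bar w_l(\theta)=\bar w_l(\theta^0)+\mathsf J_l(\theta-\theta^0)+O(\rho^2),\label{eq:jac}\\
R_l(\bar w_l)=O(\rho^\nu),\qquad \partial_yR_l(\bar w_l)=O(\rho^{\nu-1}).\notag
\end{gather}
The Jacobians $\mathsf J_l$ do not depend on $V$.
They have rank at most $M+D$, and $\mathsf J_{n+1}$ has rank at most $M$.

The difference $e_l$ between the true output of stage $l$ and $\bar y_l$ satisfies $e_0=0$ and
\[
e_l=R_l(\bar w_l)+\partial_yg_l(\bar w_l)\,e_{l-1}+O(|e_{l-1}|^\beta).
\]
Hence $e_l=O(\rho^\nu)$, and the last term is $O(\eps)$.
Solving the recursion gives
\[
F=\bar y_{n+1}+\sum_{l=1}^{n+1}\Big[\prod_{l'>l}(\partial_y\bar g_{l'}+\partial_yR_{l'})(\bar w_{l'})\Big]R_l(\bar w_l)+O(\eps),
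\]
with the matrices in decreasing order of $l'$.
Expand the products.
A term with two or more factors $\partial_yR$ is $O(\rho^{3\nu-2})$.
This is $O(\eps)$, because $3\nu-2\ge\beta\nu$ for all $\nu>1$.
Every remaining term has at most one factor $R_l(\bar w_l)$ and at most one factor $\partial_yR_{l'}(\bar w_{l'})$, the latter only together with the former.
Its other factors are polynomials.

\emph{Step 2: annihilating the terms.}
Consider the subspaces
\[
E=\ker\mathsf J_l\cap\ker\mathsf J_{l'}\cap\ker\mathsf J_{n+1},\qquad 1\le l\le l'\le n.
\]
Each has codimension at most $3M+2D$.
For each remaining term, some $E$ lies in the kernels belonging to its nonpolynomial factors.

Restrict that term to a segment $\theta+tu$, with $u\in E$, $|u|\le\rho$ and $t$ bounded.
By \eqref{eq:jac}, the arguments of the nonpolynomial factors move by $O(\rho^2)=O(\rho^\beta)$.
Replace $R_l$ and $\partial_yR_{l'}$ by their Taylor polynomials at the arguments for $t=0$.
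The resulting error is
\[
O(\rho^{\beta\nu})+O(\rho^{\beta(\nu-1)}\rho^\nu)=O(\eps).
\]
So the term is within $O(\eps)$ of a polynomial in $t$ of degree less than some $q=q(n,\nu)$.

Let $\mathsf T_u$ denote translation by $u$, and take any $u_E\in E$ with $|u_E|\le\rho$.
The operators $(I-\mathsf T_{u_E})^q$ commute, and each term is made $O(\eps)$ by one of them.
Therefore $\prod_E(I-\mathsf T_{u_E})^qF=O(\eps)$ at $\theta^0+\zeta$ whenever $|\zeta|\le\eps$.
Since $F$ is Lipschitz, expanding the product gives
\begin{equation}\label{eq:identity}
F(\theta^0)=\sum_{\mathbf i\ne0}a_{\mathbf i}F(\theta^{\mathbf i})+O(\eps),\qquad
\theta^{\mathbf i}=\theta^0+\zeta+\sum_Ei_Eu_E .
\end{equation}
Here $0\le i_E\le q$, and the $a_{\mathbf i}$ are fixed integers.

Choose $\zeta$ and the $u_E$ independently and uniformly in their balls.
If $i_E\ge1$, then $\zeta+i_Eu_E$, and hence $\theta^{\mathbf i}$, has density at most
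\[
C\eps^{-d}(\eps/\rho)^{\dim E}\le C\rho^{-d}\eps^{-3M-2D}\le C\eps/v.
\]
By a union bound, some choice puts all $\theta^{\mathbf i}$ with $\mathbf i\ne0$ outside $\mathcal B$.
This choice does not depend on $V$.

\emph{Step 3: reduction to $k$ points.}
Every $u_E$ lies in $\ker\mathsf J_{n+1}$, so $|Y(\theta^{\mathbf i})-Y(\theta^0)|\le C\rho^\beta$.
Minimize $\sum|c_{\mathbf i}|$ subject to
$\sum(c_{\mathbf i}-a_{\mathbf i})\Pi(Y(\theta^{\mathbf i}))=0$
for all polynomials $\Pi$ on $\R^M$ of degree at most $s$.
This linear program has $k$ equality constraints.
It therefore has a solution with at most $k$ nonzero entries, and $\sum|c_{\mathbf i}|\le\sum|a_{\mathbf i}|$.
At the points $Y(\theta^{\mathbf i})$, every $V\in\cV$ is within $C\rho^{\beta\nu}=C\eps$ of its Taylor polynomial at $Y(\theta^0)$.
Hence \eqref{eq:identity} remains true with $c_{\mathbf i}$ in place of $a_{\mathbf i}$.
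\end{proof}

We stop the learner if it exceeds the budget in Theorem~\ref{thm:reuse}.
It then generates only polynomially many batches of $b$ outputs or successors.
With probability at least $1-e^{-1/(2\eps)}$, all these batches satisfy Lemma~\ref{lem:batch}, and each library meets every cell of probability at least $v\eps^{M+1}$.
We argue on this event.
In particular, every test result is within $\eps$ of the true value.

Define
\[
d_n(y)=\dist(Q_n(y),\cC_n),\qquad d_\ell=0,\qquad
\bar d_n(y)=\sup_x\E\,d_{n+1}(f_{n+1}(y,x)+\xi_{n+1}).
\]
Here and below, expectations are over fresh noise, with the candidate sets fixed.
The maps $Q_n$, $d_n$ and $\bar d_n$ are $C$-Lipschitz.
Also $d_n\le1$, because $0\in\cC_n$.

\begin{lemma}\label{lem:prune}
The claim for a stock of level $n$ with value $y$ is within $C(\bar d_n(y)+\eps)$ of $Q_n(y)$.
Every list has at most $C\eps^{-M}$ members at all times.
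If $y$ lies in a cell met by the library of level $n$, then
\begin{equation}\label{eq:dict}
\dist(Q_n(y),\cD_n)\le C(\bar d_n(y)+\eps).
\end{equation}
\end{lemma}
\begin{proof}
Consider the identification of a successor with value $y'$, and put $\delta=d_{n+1}(y')$.
The nearest candidate has discrepancy at most $\delta+\eps$, and hence so does the returned one.
The test chosen for this pair shows that the two are within $2\delta+3\eps$.
The returned candidate is thus within $3\delta+3\eps$ of $Q_{n+1}(y')$.
At level $\ell$ there is no error.

Apply Lemma~\ref{lem:batch} to each batch of successors, with the functions $d_{n+1}/C$ and $Q_{n+1}(\cdot)(z)/C$.
Together with the Lipschitz continuity in $x_{n+1}$, this proves the first assertion.

Any two listed stocks have been compared, and neither is refuted.
At the test used, their claims differ by more than $7\tau$, and each claim is within $2\tau+\eps\le3\tau$ of the truth.
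Their true profiles therefore differ by more than $\eps$.
Their values are $c\eps$-separated in $\mathcal Y$, which bounds the size of the list.

Finally, let a library stock have a claim with error $e$.
Take the smallest threshold $\tau\ge e$; it exists because $e\le C$, and it satisfies $\tau\le2e+\eps$.
At this threshold the stock is never refuted.
When the loop ends, its claim is within $7\tau$ of a listed claim, so its profile is within $8\tau$ of $\cD_n$.
This proves \eqref{eq:dict} for library stocks.
Lipschitz continuity extends it to their cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
Put $W_n=\sup_\theta d_n(Y_n(\theta,\xi))$ for $1\le n<\ell$, and $W_\ell=0$.
Thus $W_n\in[0,1]$ is a function of $\xi_{1:n}$, and for every $\theta$,
\begin{equation}\label{eq:cond}
\bar d_n(Y_n(\theta,\xi))\le\E[W_{n+1}\mid\xi_{1:n}].
\end{equation}
Let $\mathcal B(\xi)$ be the set of $\theta$ for which $Y_n(\theta,\xi)$ lies in a cell missed by the library.
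The missed cells have total probability at most $C\eps^{-M}v\eps^{M+1}=Cv\eps$.
By Markov's inequality, $\mathcal B(\xi)$ has measure at most $v$ except with probability $C\eps$ over $\xi$.

Take such a $\xi$ and any $\theta^0$.
Apply Lemma~\ref{lem:extra} to the functions $Q_n(\cdot)(z)/C\in\cV$.
It gives $\theta^i\notin\mathcal B(\xi)$ and bounded $c_i$ such that
\[
\Big\|Q_n(Y_n(\theta^0,\xi))-\sum_{i=1}^kc_iQ_n(Y_n(\theta^i,\xi))\Big\|\le C\eps.
\]
Replace each of the $k$ profiles by its nearest element of $\cD_n$, and round the $c_i$ to $\eps\mathbb Z$.
The result belongs to $\cC_n$.
By \eqref{eq:dict} and \eqref{eq:cond},
\[
W_n\le C\big(\E[W_{n+1}\mid\xi_{1:n}]+\eps\big).
\]
Including the exceptional paths, we get $\E W_n\le C(\E W_{n+1}+\eps)$.
Hence $\bar d_0(y_0)\le\E W_1\le C\eps$.
By Lemma~\ref{lem:prune}, the claim for $y_0$ has error at most $C\eps$.
It is accurate on the whole cell because $Q_0$ is Lipschitz.

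It remains to count evaluations.
Lemma~\ref{lem:prune} gives $|\cD_n|\le C\eps^{-M}\log(1/\eps)$, and so $|\cC_n|\le\eps^{-(M+3)k}$.
One look-ahead costs at most $C\eps^{-D}b^2\eps^{-2(M+3)k}$.
For each threshold, a stock is the new stock at most once, since afterwards it is always listed or refuted.
Pruning therefore costs at most $Cb\,\eps^{-M}\log(1/\eps)$ per library stock.
The exponents of these costs depend only on $\nu,D,M$.
Multiplying by the size of the libraries proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Combine Theorem~\ref{thm:reuse}, a union bound over blocks and cells, and Lemma~\ref{lem:outer}.
If $r=0$, an intermediate stock is determined by the controls that produced it.
Each evaluation in the reuse setting can then be replaced by one complete run.
\end{proof}

\section{Lower Bounds}\label{app:lower}
Throughout, $w>0$ is a small width, and the constants do not depend on it or on the secret point $x^*$.
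In any dimension, $\chi$ is a smooth radially nonincreasing function with $\chi(t)=1$ for $|t|\le1$ and $\chi(t)=0$ for $|t|\ge2$.
We use the scaling inequality
$\|w^\nu\phi(\cdot/w)\|_{C^\nu}\le\|\phi\|_{C^\nu}$.

\subsection{Hiding a Peak}

\begin{lemma}\label{lem:hide}
Let $x^*\in[0,1]^d$ be unknown.
Suppose that a query $x$ returns a fresh draw from a law $\mu_{x^*,x}$.
Assume that $\mu_{x^*,x}=\mu_0$ unless $x-x^*\in\mathcal U$, where $\mathcal U$ has volume at most $v_0\le1/8$.
Assume also that $\int\sqrt{d\mu_{x^*,x}\,d\mu_0}\ge1-\eta$ always, where $0<\eta\le1$.
For every algorithm with $T\le1/(256v_0\eta)$ queries and output $\hat x$, there is $x^*$ such that $\hat x-x^*\notin\mathcal U$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Call a query a hit if $x-x^*\in\mathcal U$, and put $n=\lfloor8Tv_0\rfloor$.
Let $\mathcal E$ be the event that there are at most $n$ hits and $\hat x-x^*\notin\mathcal U$.
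Consider the null experiment, in which all draws come from $\mu_0$.
For uniform $x^*$, Markov's inequality shows that $\mathcal E$ has probability at least $1-1/8-v_0\ge3/4$.
Fix $x^*$ for which its null probability is at least $3/4$.

Stop both experiments if an $(n+1)$th hit is requested.
The stopped transcript determines $\mathcal E$.
By backward induction over the queries, the Hellinger affinity of its two laws is at least $(1-\eta)^n\ge31/32$.
Their total variation distance is thus at most $\sqrt{2/32}=1/4$.
\end{proof}

We next explain how a recursion is placed in a longest block when $r<M$.
Let the first coordinate $y^1$ be free of noise, and let the second coordinate $y^2$ be noisy if $r\ge1$.
Consider a scalar recursion in which stage $n$ computes $a_n=\Phi_n(a_{n-1},u,x_n)$.
Here $u$ is the second coordinate of $\xi_{n-1}$, and is omitted if $r=0$.
Suppose that $\|\Phi_n\|_{C^\nu}\le C$, after a cutoff outside the bounded range of its arguments.
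Set
\[
f_n(y,x)=\big(\tau_n\Phi_n(y^1/\tau_{n-1},y^2,x),0,\dots,0\big).
\]
Choosing the constants $\tau_n>0$ successively small enough makes these maps admissible, and gives $y_n^1=\tau_na_n$.

Set the stages before the block to zero.
Let those after it multiply the first coordinate by a small constant on $\mathcal Y$.
If $Z$ is the last value of the recursion, then $G=c\,\E Z$.
All observations can be simulated from the values of $Z$, one for each evaluation of the last stage of the block.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $x^*\in[0,1]^{LD}$.
Accumulate $a=\sum_i|x_i-x_i^*|^\beta$ over the controls of the block, and let the last stage output $Z=w^\nu\chi(a/w)$.
The norms are bounded, because $|t|^\beta\in C^\nu([-1,1])$.
The value $Z$ is a deterministic function of the controls, so reuse gives no further information.
It equals $w^\nu$ at $x^*$ and vanishes outside a set of volume $Cw^{LD/\beta}$.

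By Lemma~\ref{lem:hide} with $\eta=1$, an algorithm with at most $cw^{-LD/\beta}$ evaluations has regret at least $cw^\nu$ for some $x^*$.
Take $w^\nu$ to be a large constant multiple of $\eps$.
\end{proof}

\subsection{A Narrow Peak under Partial Noise}
Let $p$ be the density of the second coordinate of the noise.
Put $m=L-3$, and let $u_0,\dots,u_{m+1}$ be independent with density $p$.
We prepare three lemmas for Theorem~\ref{thm:lower}(b).
The first constructs the peak.

\begin{lemma}\label{lem:peak}
There is $h:\R^{mD}\to\R$ with $|h|\le h(0)=w^\nu$ whose support has volume at most $Cw^{(m-1)D-D^2\nu(\nu-1)}$, and which has the following property.
For each $x^*\in[0,1]^{mD}$ and all $x\in[0,1]^{mD}$,
\begin{equation}\label{eq:branches}
h(x-x^*)=\sum_{\iota=1}^J\E\,\psi_\iota\Big(\sum_{n=1}^m\varphi_{\iota,n}(u_n,x_n)\Big).
\end{equation}
Here $J\le C$, and the functions $\psi_\iota,\varphi_{\iota,n}$, which depend on $x^*$, have $C^\nu$ norm at most $C$.
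\end{lemma}
\begin{proof}
For $t\in\R^D$, let $g(t)=\int\exp(\mathrm i\sum_{l=1}^Dt_lu^l)p(u)\,du$.
We use the polynomial van der Corput estimate \citep[Proposition~2.1]{stein}: for every interval $I\subset[-A,A]$ and every $t\ne0$,
\[
\Big|\int_I\exp\Big(\mathrm i\sum_{l=1}^Dt_lu^l\Big)du\Big|\le C|t|^{-1/D}.
\]
Each $u^jp(u)$ has bounded variation.
Integration by parts therefore gives
$|\partial^\gamma g(t)|\le C(1+|t|)^{-1/D}$ for $|\gamma|\le\lceil\nu\rceil$.

Put $R=w^{-1/m}$, and define
\[
g_0(t)=g(t)\chi(t/R),\qquad
g_j(t)=g(t)\big[\chi(t/R^{j+1})-\chi(t/R^j)\big],\quad 1\le j\le m.
\]
Then $\sum_j|g_j|\le1$, and $\sum_jg_j=g$ on $|t|\le\sqrt D/w$.
The function $g_j$ is supported in $|t|\le2R^{j+1}$.
Its derivatives of orders $0,\dots,\lceil\nu\rceil$ are bounded by $C_2R^{-j/D}$.

For $\mathbf j\in\{0,\dots,m\}^m$, write $|\mathbf j|=\sum_nj_n$.
With $\Lambda=mD\nu(\nu-1)$, set
\[
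h(x)=w^\nu\,\mathrm{Re}\sum_{|\mathbf j|\le\Lambda}\prod_{n=1}^mg_{j_n}(x_n/w).
\]
We have $|h|\le h(0)=w^\nu$.
The support has volume at most $Cw^{mD}R^{D(\Lambda+m)}$, which is the stated bound.

Put $t_n=(x_n-x_n^*)/w$.
Then
\[
h(x-x^*)=w^\nu\,\mathrm{Re}\prod_ng(t_n)-w^\nu\,\mathrm{Re}\sum_{|\mathbf j|>\Lambda}\prod_ng_{j_n}(t_n).
\]
By independence, the first term has the required form, with
\[
\psi(a)=w^\nu\cos(a/w),\qquad \varphi_n(u,x_n)=\sum_{l=1}^Du^l(x_{n,l}-x^*_{n,l}),
\]
and a cutoff outside $|u|\le A$.

For the other terms, split each $g_{j_n}$ into real and imaginary parts.
Write each part as $2C_2R^{-j_n/D}\sin\vartheta_n(t_n)$, with $|\vartheta_n|\le\pi/6$.
Since $\arcsin$ is smooth on $[-1/2,1/2]$, we have $\|\vartheta_n\|_{C^\nu}\le C$.
A product of sines is a fixed linear combination of functions $\cos(\sum_n\pm\vartheta_n+\text{const})$.
Moreover, $w^\nu R^{-|\mathbf j|/D}\le w^{\nu^2}$ when $|\mathbf j|>\Lambda$.
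The second term is therefore a sum of boundedly many terms of the required form, with
\[
\varphi_n=\pm w^\nu\vartheta_n\big((x_n-x_n^*)/w\big),\qquad
\psi(a)=\kappa\cos(a/w^\nu+\text{const}),\qquad|\kappa|\le Cw^{\nu^2}.
\]
All these norms are bounded, by the scaling inequality.
\end{proof}

The second lemma computes the whole sum \eqref{eq:branches} in one noise-free coordinate.

\begin{lemma}\label{lem:sum}
There are a recursion $a_0=\Phi_0(u_0)$, $a_n=\Phi_n(a_{n-1},u_n,x_n)$ and a function $\Psi$, all of $C^\nu$ norm at most $C$, such that $\E\Psi(a_m)=h(x-x^*)$.
\end{lemma}
\begin{proof}
Rescale the $\varphi_{\iota,n}$ and the arguments of the $\psi_\iota$ by a constant, so that $|\varphi_{\iota,n}|\le1/(100m)$.
Put $\Sigma_\iota=\sum_n\varphi_{\iota,n}(u_n,x_n)$.

Let $\gamma>0$ be a small constant.
Since $u_0$ has a density, there is a smooth staircase $\Phi_0:\R\to[1,J]$ such that
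\[
\lambda_\iota:=\Pr(a_0=\iota)\ge\frac1{2J}\quad(1\le\iota\le J),\qquad \Pr(a_0\notin\mathbb Z)\le\gamma.
\]
Take a smooth $\omega:\R\to[0,1]$ that equals one on $[-1/3,1/3]$ and is supported in $(-1/2,1/2)$.
Define
\[
a_n=a_{n-1}+\sum_\iota\omega(a_{n-1}-\iota)\varphi_{\iota,n}(u_n,x_n),\qquad
\Psi(a)=\sum_\iota\Psi_\iota(a-\iota),
\]
with a cutoff outside the range of $a_{n-1}$.
The functions $\Psi_\iota$ will be supported in $[-1/4,1/4]$.

We always have $|a_n-a_0|\le0.01$.
If $|a_0-\iota|\le0.3$, then $a_m=a_0+\Sigma_\iota$.
Otherwise, both $\Psi_\iota(a_m-\iota)$ and $\Psi_\iota(a_0-\iota+\Sigma_\iota)$ vanish.
Hence $\Psi(a_m)=\sum_\iota\Psi_\iota(a_0-\iota+\Sigma_\iota)$ in all cases.

For $|t|\le0.01$,
\[
\E\Psi_\iota(a_0-\iota+t)=\lambda_\iota\Psi_\iota(t)+\mathsf R_\iota\Psi_\iota(t),\qquad
\mathsf R_\iota\phi(t):=\E\big[\mathbf 1\{a_0\notin\mathbb Z\}\,\phi(a_0-\iota+t)\big].
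\]
The operator $\mathsf R_\iota$ has norm at most $\gamma$ on $C^\nu(\R)$.
If $\gamma$ is small enough, a Neumann series solves
\[
\lambda_\iota\Psi_\iota+\omega(2\,\cdot)\,\mathsf R_\iota\Psi_\iota=\omega(2\,\cdot)\,\psi_\iota
\]
with $\|\Psi_\iota\|_{C^\nu}\le C$.
The equation shows that $\Psi_\iota$ is supported in $[-1/4,1/4]$.
It also shows that $\E\Psi_\iota(a_0-\iota+t)=\psi_\iota(t)$ for $|t|\le0.01$.
Since $a_0$ is independent of $\Sigma_\iota$, the lemma follows from \eqref{eq:branches}.
\end{proof}

The mean of $\Psi(a_m)$ vanishes away from the peak, but its higher moments could still reveal $x^*$.
The third lemma makes the entire observed law depend only on the mean.

\begin{lemma}\label{lem:transport}
There are $t_0>0$, a function $p_1$, and a smooth map $\mathcal T:[-t_0,t_0]\times\R\to\R$ with the following property.
If $u$ has density $p$, then $\mathcal T(t,u)$ has density $p+tp_1\ge p/2$ and mean $t$.
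Moreover, $\int p_1^2/p<\infty$.
\end{lemma}
\begin{proof}
Choose a closed interval $I$ on which $p$ is smooth and positive.
Choose a smooth $p_1$ supported in its interior, with $\int p_1=0$ and $\int up_1(u)\,du=1$.
For small $|t|$, let $H_t$ be the distribution function of $p+tp_1$.
Set $\mathcal T(t,\cdot)=H_t^{-1}\circ H_0$ on $I$, and let it be the identity elsewhere.
It is the identity near the endpoints of $I$, and it is smooth by the implicit function theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Number the stages of the block as $1,\dots,m+3$.
Let $u_n$ be the second coordinate of the noise of stage $n+1$, for $0\le n\le m+1$.
None of these stages is measured.

The first stage function is zero.
Stage $n+2$ computes $a_n$ from Lemma~\ref{lem:sum}, for $0\le n\le m$.
The last stage outputs
\[
Z=\mathcal T(c_0\Psi(a_m),u_{m+1}),
\]
where the constant $c_0>0$ ensures $|c_0\Psi|\le t_0$.
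The density in Lemma~\ref{lem:transport} is affine in $t$.
Hence $Z$ has density
\[
p+c_0h(x-x^*)\,p_1,
\]
where $x$ collects the controls of stages $3,\dots,m+2$.
Also $G=c\,h(x-x^*)$.

In the suspension setting, each stock is used at most once.
Until a run completes the block, its variables $u_n$ have therefore influenced no observation and no decision.
Given the past, each completion is a fresh draw from the displayed density.
The Hellinger affinity of this density with $p$ is at least
\[
1-\tfrac12c_0^2h^2\int p_1^2/p\ \ge\ 1-Cw^{2\nu}.
\]
Apply Lemma~\ref{lem:hide} with $\eta=Cw^{2\nu}$ and $v_0=Cw^{(L-4)D-D^2\nu(\nu-1)}$.
The assumption on $L$ ensures that $v_0\to0$.
With at most $c/(v_0\eta)$ evaluations, the regret is at least $cw^\nu$ for some $x^*$.
Take $w^\nu$ to be a large constant multiple of $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the upper bound, note that $\|G\|_{C^\nu}\le C$.
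Average $C\eps^{-2}\log(1/\eps)$ runs at each node of a grid of mesh $\eps^{1/\nu}$, interpolate, and maximize.

For the lower bound, we use the same rescaling of recursions as above, now with $D+1$ noise-free coordinates.
Store $x_1-x_1^*$ in $D$ of them.
In the last one, accumulate
$a=\sum_{n=2}^{N-1}\xi'_{n-1}\cdot(x_n-x_n^*)$,
where $\xi'$ consists of $D$ noisy coordinates.
The last stage outputs $\mathcal T(t,u)$, where $u$ is a noisy coordinate of $\xi_{N-1}$ and
\[
t=c_0w^\nu\cos(a/w)\,\chi\big((x_1-x_1^*)/w\big)\,\chi\big((x_N-x_N^*)/w\big).
\]
Let $\phi$ be the characteristic function of $\xi'$.
The output has density $p+h(x-x^*)p_1$, and $G=c\,h(x-x^*)$, where now
\[
h(x)=c_0w^\nu\chi(x_1/w)\,\chi(x_N/w)\,\mathrm{Re}\prod_{n=2}^{N-1}\phi(x_n/w).
\]
By Plancherel's theorem, $\phi\in L_2$, and so $\|h\|_2^2\le Cw^{2\nu+ND}$.

Let $x^*$ be uniform, and compare with the experiment in which all draws have density $p$.
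Each completed run contributes at most $Ch(x-x^*)^2$ to the Kullback--Leibler divergence of this null experiment from the true one.
Under the null law the queries do not depend on $x^*$, so the average divergence after $T$ evaluations is at most $CT\|h\|_2^2$.
The set $\{h\ge h(0)/2\}$ has volume at most $Cw^{ND}$.
If $T\le c/\|h\|_2^2$, Pinsker's inequality shows that $\hat x-x^*$ misses this set with probability at least $1/2$.
The regret is then at least $cw^\nu$, and we choose $w$ as before.
\end{proof}

\section{Noise in Every Coordinate}\label{app:full}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Put $\bar\nu=\nu$ if the densities belong to $C^\infty(\R)$, and $\bar\nu=1$ otherwise.
In our convention, the $C^1$ norm is a Lipschitz norm.

For bounded measurable $V$ and $n<N$, the function $a\mapsto\E V(a+\xi_n)$ has $C^{\bar\nu}$ norm at most $C\|V\|_\infty$.
For smooth densities, this follows by differentiating the density.
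In general, the densities have bounded variation, so their translates are Lipschitz in $L_1$.
Define $\mathsf K_n(x)V(y)=\E V(f_n(y,x)+\xi_n)$.
As a function of $x$, it has $C^{\bar\nu}$ norm at most $C\|V\|_\infty$, uniformly in $y$.
Moreover,
\[
G(x)=\big[\mathsf K_1(x_1)\cdots\mathsf K_{N-1}(x_{N-1})f_N(\cdot,x_N)\big](0).
\]

Let $I_j$ be piecewise tensor-product interpolation of degree $s$ on the dyadic cubes of side $2^{-j}$ in $[0,1]^D$.
It has at most $C2^{jD}$ nodes, bounded weights, and error at most $C2^{-j\bar\nu}$ on the unit ball of $C^{\bar\nu}$.
Put $\Delta_0=I_0$ and $\Delta_j=I_j-I_{j-1}$.
The operator $(\Delta_j\mathsf K_n)(x)$ has norm at most $C2^{-j\bar\nu}$ on bounded functions.
The same bound holds for the supremum of $\Delta_jf_N$, where $\Delta_j$ acts on the control.

Each control enters exactly one factor of $G$.
Hence $\Delta_{\mathbf j}=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_N}$ satisfies
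$\|\Delta_{\mathbf j}G\|_\infty\le C2^{-\bar\nu|\mathbf j|}$.
Since $I_j^{\otimes N}G\to G$, it follows that
\[
\Big\|G-\sum_{|\mathbf j|\le J}\Delta_{\mathbf j}G\Big\|_\infty\le CJ^N2^{-\bar\nu J}.
\]
The truncated sum uses at most $CJ^N2^{DJ}$ nodes.
At every point, its weights have absolute sum at most $CJ^N$.
Choose the smallest $J\ge1$ for which the displayed bound is at most $\eps$.
Average $\eps^{-2}\log^C(1/\eps)$ runs at each node.
By Hoeffding's inequality, the resulting function is uniformly within $2\eps$ of $G$ with probability at least $1-\eps$.
Maximizing it up to $\eps$ gives regret at most $C\eps$ with $\eps^{-2-D/\bar\nu}\log^C(1/\eps)$ evaluations.

For the lower bound, let the first coordinate of $f_1$ be $cw^\nu\chi((x_1-x^*)/w)$.
Let the later stages multiply the first coordinate by small constants on $\mathcal Y$, and set all other coordinates of the stage functions to zero.
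Then $G$ is a constant multiple of $w^\nu\chi((x_1-x^*)/w)$.
In every setting, all observations can be simulated from the outputs of stage one.

Let $p\in C^\infty(\R)$ be the density of the first noise coordinate.
Taylor's theorem and $p\ge0$ give $(p')^2\le2\|p''\|_\infty p$, so $\sqrt p$ is Lipschitz.
Since its support is bounded, a shift of size at most $cw^\nu$ has Hellinger affinity at least $1-Cw^{2\nu}$ with $p$.
Lemma~\ref{lem:hide}, with $v_0=Cw^D$ and $\eta=Cw^{2\nu}$, gives $T(\eps)\ge c\,\eps^{-2-D/\nu}$.
\end{proof}

\end{document}
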